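# Can Depth Make Causal Attention Optimal? Sharp Limits on Signal Recovery from Real-Rooted Polynomials

Claude

*Autonomous unpublished manuscript*

## Abstract

Seddik (2026) studies two pooling vectors in a spiked sequence model: the top eigenvector of the positional correlation matrix, which maximizes the signal-to-noise ratio $\alpha/\kappa$, and the harmonic weights of one causal attention layer. We ask whether stacking such layers, with freely chosen real residual gates, closes the gap between the two. It does not. For context length $T$ and any position $xT\ge T^\varepsilon$, we prove that the largest gain over mean pooling, over all depths and all gates, is of exact order

$$\frac{1}{x\log^{1/4}(e/x)}\,\min\Big\{\frac1{\sqrt{1-x}},\ \log^{3/2}T\Big\}.$$

A correlated prefix can therefore be pooled almost optimally. In the middle of the context no stack beats mean pooling by more than a constant, and at the end the gain saturates at $\log^{3/2}T$. The obstruction is that real gates generate real-rooted polynomials, and it disappears when the value matrices may rotate. The proof uses a concentration inequality and a capacity inequality for polynomials whose roots are real and of either sign.

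## 1 Introduction

Seddik (2026) measures the quality of a pooling vector $\mathbf w\in\mathbb R^T$ by the ratio of $\alpha=\mathbf w^\top\mathbf R\mathbf w$ to $\kappa=\|\mathbf w\|^2$, where $\mathbf R$ records which positions share a latent class. If $L$ positions share a class and the others are independent, the optimal weights achieve $\alpha/\kappa=L$. Mean pooling achieves $1+L(L-1)/T$. That paper also shows that parameter-free causal attention produces harmonic weights, which favor early positions and do not depend on $\mathbf R$.

The simplest way to let this mechanism adapt to $\mathbf R$ is to stack it and tune a scalar gate on each branch. With unlimited depth there are arbitrarily many parameters to fit $T$ weights, and the powers of the attention matrix already span all weight vectors. *Can a deep enough stack reach the optimal weights?*

We answer this question up to constant factors. Our contributions are: **(1)** the order of the largest weight that any stack can place on a given position, at finite $T$ and with no bound on the depth or the gates (Theorem 1); **(2)** two inequalities for real-rooted polynomials with roots of both signs (Lemmas 1–2); **(3)** the order of the optimal signal-to-noise ratio and recovery threshold for a correlated window (Theorem 2), and a proof that rotations remove the obstruction (Proposition 1); and **(4)** the corresponding law for nonnegative gates (Proposition 2).

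**Related work.** Language models often use the middle of their context poorly (Liu et al., 2024). Wu et al. (2025) prove that attention-only causal stacks collapse onto the first token. Closest to our setting, Chowdhury (2026) computes the influence profile of uniform causal layers with a fixed mixing coefficient in $[0,1]$. Herasimchyk et al. (2026) allow layer-dependent coefficients in $[0,1]$ and prove drift and collapse results. Duerinckx et al. (2026) and Huan and Yuan (2026) study continuous models of the same bias. These works describe the profile of a given network. We optimize over all gates, including negative ones, for which cancellations occur and stochastic-matrix arguments no longer apply. The interpolation theorems of Marcotte and Bruna (2026) concern content-dependent attention, which is outside our model.

The link between the continuous Cesàro operator and the shift, which we use through Laguerre polynomials, goes back to Brown, Halmos and Shields (1965). For roots of one sign, Lemma 1 follows from Maló's theorem on Hadamard products and the representation of coefficients by Bernoulli sums (see Pitman, 1997). Lemma 2 adapts the capacity method of Gurvits (2008), which assumes nonnegative coefficients.

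## 2 Sequence and Attention Model

### 2.1 Sequence data

A sequence $\mathbf X\in\mathbb R^{d\times T}$ has columns $\xi_s\boldsymbol\mu+\mathbf z_s$. The signs $\xi\in\{\pm1\}^T$ satisfy $\mathbb E[\xi\xi^\top]=\mathbf R$, and the $\mathbf z_s$ are independent standard Gaussian vectors. This is the infinite-vocabulary case of the model of Seddik (2026), whose finite-vocabulary spectral formulas we do not use. The pooled vector is

$$\mathbf X\mathbf w=(\mathbf w^\top\xi)\boldsymbol\mu+\sqrt\kappa\,\mathbf z,\qquad \mathbf z\sim\mathcal N(0,\mathbf I_d),\qquad \mathbb E(\mathbf w^\top\xi)^2=\alpha .$$

Take $N$ independent sequences with $d/N\to\gamma$ and $T$ fixed. The top eigenvector of the pooled sample covariance has a nonzero limiting overlap with $\boldsymbol\mu$ if and only if

$$\|\boldsymbol\mu\|^2\,\alpha/\kappa>\sqrt\gamma \tag{1}$$

(Benaych-Georges and Nadakuditi, 2012).

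A *window* is a set $I=\{s_-,\dots,s_+\}$ of $L\ge2$ positions, with relative midpoint $x_I=(s_-+s_+)/(2T)$. In the *window model* the signs on $I$ coincide, and the remaining signs are independent and uniform. Then

$$\alpha-\kappa=\sum_{s\ne s'\in I}w_sw_{s'},\qquad\lambda_{\max}(\mathbf R)=L .$$

The prefix model of Seddik (2026) is the case $s_-=1$.

### 2.2 Gated causal stacks

Let $\mathbf A$ be the limiting causal attention matrix of Seddik (2026). It has $A_{11}=1$, $A_{ls}=1/(l-1)$ for $s<l$, and zeros elsewhere. A *gated layer* is a map

$$\mathbf X\mapsto a\mathbf X+g\,\mathbf X\mathbf A^\top,\qquad a,g\in\mathbb R .$$

Applying $k$ such layers and then averaging over positions gives $\mathbf X\mathbf w$, where

$$\mathbf w=\tfrac1T\,p(\mathbf A^\top)\mathbf 1,\qquad p(z)=\prod_{j=1}^k(a_j+g_jz). \tag{2}$$

Thus $p$ ranges over the real polynomials whose roots are all real. Mean pooling is $p=1$, and the harmonic weights are $p=z$.

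Let $\mathcal W_T$ be the set of nonzero vectors (2), over all $k\ge0$ and all gates. Our criteria are continuous and scale-invariant, so imposing $\mathbf 1^\top\mathbf w=p(1)=1$ would not change any supremum.

### 2.3 Scope of the model

Trainable scalar residual gates are used in practice (Bachlechner et al., 2021). For per-channel gates, our bounds apply to each channel.

Every layer in (2) uses the same deterministic matrix $\mathbf A$. This is exact when the attention scores are zero. It is also the large-$d$ limit when the $\tau/d$-scaled scores are computed from the input embeddings (Seddik, 2026, proof of Lemma 1). Scores recomputed from hidden states, normalization layers and MLPs are not covered.

We write $f\asymp_\varepsilon g$ if $f/g$ lies between two positive constants that depend only on $\varepsilon$.

## 3 Main Results

### 3.1 The largest weight on one position

Define

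$$\Gamma_T(s):=\sup_{\mathbf w\in\mathcal W_T}\frac{T\,w_s^2}{\|\mathbf w\|^2},\qquad
\mathcal U_T(x):=\frac{\min\{(1-x)^{-1/2},\ \log^{3/2}T\}}{x\,\log^{1/4}(e/x)} .$$

The ratio $Tw_s^2/\|\mathbf w\|^2$ equals $1$ for mean pooling and can be as large as $T$ for unrestricted weights.

**Theorem 1 (Optimal position profile).** *Fix $\varepsilon\in(0,1/2]$. For all $T\ge2$ and all positions $T^\varepsilon\le s\le T$,*

$$\Gamma_T(s)\asymp_\varepsilon\mathcal U_T(s/T).$$

*Proof.* The upper bound is proved in Appendix D and the lower bound in Appendix E. ∎

In particular, there is an absolute constant $C$ such that every stack satisfies

$$|w_s|\le C\|\mathbf w\|/\sqrt T\qquad\text{for }T/4\le s\le 3T/4 .$$

The depth and the gates may depend on $T$ and $s$ in any way.

Three explicit stacks attain the profile:

- Near the start, repeat the six-layer block $z^3(1-z)^2(1-z/4)$ about $\frac1{12}\log(T/s)$ times.
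- In the middle, use mean pooling.
- Near the end, use many small negative gates, so that $p(z)\approx e^{-Bz}$. This gains a factor of order $\sqrt B$ on the last $T/B$ positions, for $B$ up to order $\log^3T$.

### 3.2 Two inequalities for real-rooted polynomials

In both lemmas, $q(z)=\sum_nc_nz^n$ is a nonzero real polynomial with only real roots. The constants do not depend on its degree.

**Lemma 1 (Concentration of squared coefficients).** *Let $\mathsf n$ be the random index with $\mathbb P(\mathsf n=n)\propto c_n^2$. Then $\operatorname{Var}\mathsf n\le C(1+\mathbb E\mathsf n)$ for an absolute constant $C$.*

*Proof.* See Appendix B. ∎

**Lemma 2 (Capacity with mixed signs).** *Let $M_q(r)=\max_{|z|=r}|q(z)|$. There are absolute constants $C$ and $K\in\mathbb N$ such that, for every $m\ge2$,*

$$\operatorname{cap}_m(q):=\inf_{r>0}\frac{M_q(r)}{r^m}\le Cm^K\max_{|j|\le K}|c_{m+j}| .$$

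*Proof.* See Appendix C. ∎

In the continuum limit, the weights of a stack expand in Laguerre polynomials of $\log(T/s)$. Lemma 1 confines the stack to about $\sqrt n$ consecutive modes near some index $n$, and this produces the U-shape.

At unlimited depth the continuum limit can fail. Lemma 2 is used to show that it remains valid for every stack that gives appreciable weight to a position $s\ge T^\varepsilon$. The same argument yields the ceiling $\log^{3/2}T$.

## 4 Optimal Gated Attention Weights

**Theorem 2 (Optimal signal-to-noise ratio).** *Fix $\varepsilon\in(0,1/2]$. In the window model with $s_+\ge T^\varepsilon$,*

$$\sup_{\mathbf w\in\mathcal W_T}\Big(\frac{\alpha}{\kappa}-1\Big)\asymp_\varepsilon\frac{L^2}{T}\,\mathcal U_T(x_I).$$

*Proof.* See Appendix F. ∎

For every window, mean pooling has $\alpha/\kappa\asymp1+L^2/T$ and the unrestricted optimum is $L$. For a gated stack, the location of the window matters:

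| Window | Order of the best $\alpha/\kappa$ at any depth |
|---|---|
| first $L\ge T^\varepsilon$ positions | $L/\log^{1/4}(eT/L)$ |
| middle $L$ positions | $1+L^2/T$ |
| last $L$ positions | $1+(L^2/T)\min\{\sqrt{T/L},\ \log^{3/2}T\}$ |

**Phase transition thresholds.** By (1), the smallest value of $\|\boldsymbol\mu\|^2$ at which some stack allows spectral recovery is of order

$$\frac{\sqrt\gamma}{1+L^2\,\mathcal U_T(x_I)/T}.$$

With unrestricted weights, the threshold tends to zero whenever $L\to\infty$. With a gated stack, it tends to zero for every prefix of polynomial length. For a middle window it does so exactly when $L\gg\sqrt T$, and for a suffix exactly when $L\gg\sqrt T/\log^{3/4}T$.

The next statement shows that the restriction to real gates is responsible for this gap.

**Proposition 1 (Rotations restore optimality).** *Let $d$ be even and let $\mathbf J$ be orthogonal with $\mathbf J^2=-\mathbf I_d$. Allow layers $\mathbf X\mapsto a\mathbf X+(g\mathbf I_d+g'\mathbf J)\mathbf X\mathbf A^\top$. Then every $\mathbf w\in\mathbb R^T$ is realized by at most $T-1$ layers.*

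*Proof.* See Appendix F. ∎

For a middle window of length $\sqrt T$, rotations therefore achieve $\alpha/\kappa=\sqrt T$, whereas real gates achieve $O(1)$ at every depth.

## 5 A Particular Case: Nonnegative Gates

The rollout models cited above mix the identity and attention with nonnegative coefficients. Let $\Gamma_T^+$ be defined like $\Gamma_T$, with all $a_j,g_j\ge0$.

**Proposition 2 (Nonnegative gates).** *For $T^\varepsilon\le s\le T$ and $x=s/T$,*

$$\Gamma_T^+(s)\asymp_\varepsilon\frac1{x\log^{1/2}(e/x)} .$$

*Proof.* See Appendix F. ∎

Negative gates thus have two effects. At the start of the context they improve the logarithmic exponent from $1/2$ to $1/4$. At the end they create the whole right arm of the U.

The right arm found by Chowdhury (2026) has a different origin. It is a point mass carried by the residual path when only the last token is read out, whereas here all positions are averaged.

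## 6 Conclusion

Depth brings gated causal attention within a factor $\log^{1/4}(eT/L)$ of optimal pooling on a prefix. On a middle window it gains only a constant over mean pooling, and on a suffix it gains at most a factor of order $\log^{3/2}T$. All three orders are sharp.

**Extensions and open problems.** *(i) The first positions:* Theorem 1 does not cover $s=T^{o(1)}$. *(ii) Constants:* ours are not optimized, and we make no numerical claim for practical context lengths. *(iii) Other masks:* the proof uses the exclusion of the diagonal in $\mathbf A$, and the ceiling may differ if tokens attend to themselves. *(iv) Intermediate architectures:* it remains to determine how the gain in the middle grows with the number of rotating layers.

## Appendix A. Weights as Coefficients

Write $p(z)=\sum_jp_jz^j$, $\mathbf v=T\mathbf w$ and $t=1/z$. Set

$$G_s(t)=\prod_{l=s}^{T-1}\Big(1+\frac tl\Big),\qquad y_s=\sum_{l=s}^{T-1}\frac1l\in\Big[\log\frac Ts,\ \log\frac Ts+\frac1s\Big].$$

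**Generating function.** Let $\mathcal G_s(t)=\sum_j((\mathbf A^\top)^j\mathbf 1)_s\,t^j$. The definition of $\mathbf A$ gives $\mathcal G_s=1+t\sum_{l=s}^{T-1}\mathcal G_{l+1}/l$ for $s\ge2$, with an extra term $t\mathcal G_1$ when $s=1$. Hence $\mathcal G_s=G_s$ for $s\ge 2$, and $\mathcal G_1=G_1/(1-t)$. It follows that

$$v_s=\frac1{2\pi i}\oint p(1/t)\,G_s(t)\,\frac{dt}t\qquad(s\ge2) \tag{3}$$

on any contour winding once around $0$. For $s=1$, replace $G_1$ by $G_1/(1-t)$ and keep $t=1$ outside the contour.

The *profile* of $p$ is the continuum analogue

$$f(y)=\sum_jp_j\frac{y^j}{j!}=\frac1{2\pi i}\oint p(1/t)\,e^{yt}\,\frac{dt}t. \tag{4}$$

**Balanced circles.** Let $B,y>0$. On the circle $|t|^2=B/y$ we have $y\operatorname{Re}t=B\operatorname{Re}z$. Also, $\log|1+t/l|\le\operatorname{Re}t/l+|t|^2/(2l^2)$ and $\sum_{l=s}^{T-1}l^{-2}\le\min(y_s,2)/s$. So for $s<T$,

$$\log|G_s(t)|\le B\operatorname{Re}z+\frac Bs\min\Big(1,\frac1{y_s}\Big)\qquad\text{on }|t|^2=B/y_s. \tag{5}$$

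**Log-concavity.** Put $X=\operatorname{Re}z$ and $R=|z|^2$. For real $a$, the quantity $|z-a|^2=R-2aX+a^2$ is affine in $(X,R)$. This gives the fact behind both lemmas.

> **(LC)** If $q$ is real-rooted, then $|q(z)|^2$ is a log-concave function of $(X,R)$ on the convex set $\{R\ge X^2\}$, and it is nondecreasing in $R$.

## Appendix B. Concentration of Squared Coefficients (Lemma 1)

Normalize $\sum c_n^2=1$ and write $Q(X,R)=|q(z)|^2$. We use Prékopa's theorem (1973), which states that marginals of log-concave functions are log-concave.

**Step 1: Three circle averages.** For $k=0,1,2$, let

$$S_k(R)=\frac1\pi\int_{-\sqrt R}^{\sqrt R}Q(X,R)\,(R-X^2)^{(k-1)/2}\,dX .$$

This is the average of $|q(z)|^2|\operatorname{Im}z|^k$ over the circle $|z|^2=R$. By Parseval's identity,

$$S_0(R)=\sum_nc_n^2R^n,\qquad S_2(R)=\frac12\sum_n(c_n^2-c_{n-1}c_{n+1})R^{n+1}.$$

Newton's inequalities give $c_n^2-c_{n-1}c_{n+1}\ge c_n^2/(n+1)$. Thus $S_2$ has nonnegative coefficients, and $\log S_2$ is convex in $\log R$. By (LC), $S_1$ is nondecreasing and $\log S_1$ is concave in $R$.

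**Step 2: A reverse Hölder inequality.** We claim that

$$S_1^2\le S_0S_2\le CS_1^2 .$$

The left inequality is Cauchy–Schwarz. For the right one, we use a standard argument for log-concave laws. Draw $X$ with density proportional to $Q(\cdot,R)$, let $\varphi=R-X^2$, and let $m$ be the median of $\varphi$.

The function $\theta\mapsto\mathbb P(\varphi\ge\theta m)$ is log-concave, and takes the values $1$ and $1/2$ at $\theta=0$ and $\theta=1$. Hence $\mathbb P(\varphi<\theta m)\le\theta$ for $\theta\le1$, and $\mathbb P(\varphi\ge\theta m)\le2^{-\theta}$ for $\theta\ge1$. Therefore $S_0S_2/S_1^2=\mathbb E\varphi^{-1/2}\,\mathbb E\varphi^{1/2}\le C$.

**Step 3: The moment generating function.** Let $\lambda_k=S_k'(1)/S_k(1)$. Apply the tangent-line bounds at $R=1$ to the concave and convex functions of Step 1. With Step 2, for $|\theta|\le1$,

$$\mathbb Ee^{\theta\mathsf n}\le C\frac{S_1(e^\theta)^2}{S_2(e^\theta)}\le Ce^{2\lambda_1(e^\theta-1)-\lambda_2\theta}\le Ce^{(2\lambda_1-\lambda_2)\theta+2\lambda_1\theta^2}.$$

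Taking $\theta=\pm(1+\lambda_1)^{-1/2}$ gives $\operatorname{Var}\mathsf n\le C(1+\lambda_1)$.

Finally, $S_1(1)\le1$. Concavity and Jensen's inequality then give

$$e^{-\lambda_1(1-1/e)}\ge S_1(1/e)\ge S_2(1/e)\ge\frac1{2e}\,\mathbb E\frac{e^{-\mathsf n}}{\mathsf n+1}\ge\frac{e^{-2\mathbb E\mathsf n}}{2e}.$$

Thus $\lambda_1\le C(1+\mathbb E\mathsf n)$. ∎

We use Lemma 1 through the following consequence.

**Lemma 3 (Profile bound).** *If $f$ is the profile of a real-rooted polynomial, then for all $y>0$,*

$$f(y)^2e^{-y}\le C\,(y^{-1/2}+y^{-1/4})\int_0^\infty f(y')^2e^{-y'}dy'.$$

*Proof.* The profile of $(1-z)^n$ is the Laguerre polynomial $L_n$, and the $L_n$ are orthonormal for $e^{-y}dy$. Write $p(z)=q(1-z)$, so that $q$ is real-rooted and $f=\sum c_nL_n$. Normalize $\sum c_n^2=1$.

With $b=\sqrt{1+\mathbb E\mathsf n}$, Lemma 1 gives $\mathbb E(\sqrt{\mathsf n+1}-b)^2\le C$. By Cauchy–Schwarz,

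$$f(y)^2e^{-y}\le C\sum_n\frac{L_n(y)^2e^{-y}}{1+(\sqrt{n+1}-b)^2}\le C\sup_{j\ge1}\ \sum_{j^2\le n+1<(j+1)^2}L_n(y)^2e^{-y}.$$

Put $\nu=4n+2$. The classical estimates (Askey and Wainger, 1965; Thangavelu, 1993, Lemma 1.5.3) state that

$$L_n(y)^2e^{-y}\le C\begin{cases}(\nu y)^{-1/2},&y\le\nu/2,\\ \nu^{-1/2}(\nu^{1/3}+|\nu-y|)^{-1/2},&\nu/2\le y\le3\nu/2,\\ e^{-cy},&y\ge3\nu/2.\end{cases}$$

Block $j$ contains $2j+1$ indices, all with $\nu\asymp j^2$. We sum each case over the block.

- The first case contributes at most $Cy^{-1/2}$.
- The second occurs only if $j^2\asymp y$, and contributes at most $Cj^{-1}\sum_{l\le2j+1}l^{-1/2}\le Cy^{-1/4}$.
- The third occurs only if $j^2\le Cy$, and contributes at most $C\sqrt y\,e^{-cy}$. ∎

## Appendix C. Capacity with Mixed Signs (Lemma 2)

If $\deg q<m$, the capacity is zero, so assume $\deg q\ge m$. Maximizing over $X$ in (LC) shows that $\log M_q(r)$ is concave in $r^2$. The same holds for the derivatives of $q$, which are real-rooted.

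**Step 1: One differentiation.** Let $m\ge3$. Fix $r$ and put $\nu=rM_{q'}(r)/M_q(r)>0$. The right derivative of $M_q$ is at most $M_{q'}$. Concavity therefore gives $M_q(\lambda r)\le M_q(r)e^{\nu(\lambda^2-1)/2}$ for $\lambda\ge1$, and so

$$\operatorname{cap}_m(q)\le\frac{M_{q'}(r)}{r^{m-1}}\cdot\frac{e^{\nu(\lambda^2-1)/2}}{\nu\lambda^m}.$$

Choose $\lambda^2=\max(1,m/\nu)$. For $\nu\ge m$, the last factor is $1/\nu$. For $\nu<m$, it is largest at $\nu=m-2$, where it equals $e(1-2/m)^{m/2}/(m-2)$. In both cases it is at most $1/(m-2)$. Hence

$$\operatorname{cap}_m(q)\le\operatorname{cap}_{m-1}(q')/(m-2).$$

Iterating gives $\operatorname{cap}_m(q)\le\operatorname{cap}_2(h)$, where $h=q^{(m-2)}/(m-2)!$ has coefficients $h_l=\binom{m-2+l}{l}c_{m-2+l}$.

**Step 2: The base case.** If $h_0=h_1=h_2=0$, then $\operatorname{cap}_2(h)=0$. Otherwise, take a supporting line at $l=2$ to the concave envelope of $l\mapsto\log|h_l|$. It provides $r>0$ and indices $j_1\le2\le j_2$ with

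$$|h_{j_1}|r^{j_1}=|h_{j_2}|r^{j_2}=\mu:=\max_l|h_l|r^l .$$

Cauchy's estimate gives $M_h(r/2)\ge\mu/4$, and summing the series gives $M_h(r/\sqrt2)\le4\mu$. By concavity in the squared radius,

$$M_h(2r)\le4\cdot16^{14}\mu=2^{58}\mu .$$

Cauchy's estimate now forces $j_2\le58$. Hence $\operatorname{cap}_2(h)\le C\mu/r^2\le C\max(|h_{j_1}|,|h_{j_2}|)$, which proves the lemma with $K=58$. ∎

## Appendix D. Upper Bound at Every Depth (Theorem 1)

In this appendix, constants may depend on $\varepsilon$. Since $1\le\Gamma_T\le T$, we may assume that $T$ is large.

Put $\Omega=\log^{3/2}T$, normalize $\|\mathbf v\|^2=T$, and fix $s\ge T^\varepsilon$. We must show that $v_s^2\le C\,\mathcal U_T(s/T)$. As $\mathcal U_T\ge1$, we may also assume that $|v_s|\ge1$.

**Step 1: A polynomial bound on some circle.** Let $F_n(t)=p(1/t)G_n(t)=\sum_j\Phi_{n,j}t^j$. Then

$$\Phi_{n,j}-\Phi_{n+1,j}=\Phi_{n+1,j-1}/n .$$

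Moreover, $\Phi_{T,j}=0$ for $j\ge1$, and $|\Phi_{n,0}|=|v_n|\le\sqrt T$ for $n\ge2$.

Take $s_0=K+2$ and $0\le j\le K$. Summing the recursion gives $|\Phi_{s_0,j}|\le\sqrt T\log^jT$. Taking differences gives $|\Phi_{s_0,-j}|\le(2s_0)^j\sqrt T$.

Apply Lemma 2, with $m=T-s_0$, to the real-rooted polynomial $z^mF_{s_0}(1/z)$. We obtain $r>0$ such that

$$|F_{s_0}(t)|\le T^C\qquad\text{on }|t|=r. \tag{6}$$

**Step 2: The radius is at most $C\log T$.** Suppose $r\ge1$. Evaluate (3) in the variable $z$, on the boundary of

$$\{|z|\le1/r,\ \operatorname{Re}z\ge-1/(2s)\}.$$

This boundary consists of an arc and possibly a vertical chord. We use the identity

$$|1+t/l|^2=1+\frac{2\operatorname{Re}z+1/l}{l\,|z|^2}.$$

On the chord, this quantity is nondecreasing in $|z|$ for every $l\ge s$. By (LC), so is $|p(z)|$. The maximum of $|F_s|$ on the contour is therefore attained on the arc.

On the arc, $|1+t/l|^2\ge1$ for $l<s$, and $|1+t/l|^2\ge3/2$ for $l\le\min(r,s/2)$. Since $F_s=F_{s_0}/\prod_{s_0\le l<s}(1+t/l)$ and $\oint|dz/z|\le CT$, (6) yields

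$$1\le|v_s|\le T^C(3/2)^{-\min(r,s/2)/2}.$$

Because $s\ge T^\varepsilon$, this forces $r\le C\log T$.

**Step 3: Growth bounds.** We claim that

$$|p_j|\le e^{C\Omega}\,\Omega^j\quad(j\ge0),\qquad\qquad|f(y)|\le T^Ce^{Cy}\quad(y\ge0). \tag{7}$$

Let $\beta_l=\min(l,r^2/l)\le r$. On $|t|=r$ we have $|1+t/l|=\max(1,r/l)\,|1+\beta_lz|$. By (6) and the maximum principle,

$$|p(z)|\prod_{l=s_0}^{T-1}|1+\beta_lz|\le T^C\qquad\text{for }|z|\le1/r. \tag{8}$$

If $r\le1$, the product is at least $1/T$ on the unit disc. Then $|p_j|\le T^C$ for all $j$, and (7) follows.

Now suppose $1\le r\le C\log T$. Then

$$B:=\sum_{l=s_0}^{T-1}\beta_l=(1+o(1))\,r^2\log T,\qquad\sum_l\beta_l^2\le Cr^3 .$$

Set $H(z)=\log|p(z)|+B\operatorname{Re}z$ and $\eta=\varepsilon/6$. Expanding the logarithms in (8) to first order gives

$$H(z)\le C\log T\qquad\text{for }|z|\le(1-\eta)/r .$$

There is also a point $z_0$ with $H(z_0)\ge-1$ and $|z_0|\le(1-2\eta)/r$. If $s=T$, take $z_0=0$, since $v_T=p(0)$. If $s<T$, then (3), (5) and $|v_s|\ge1$ provide such a point on the circle $|z|^2=y_s/B$. This circle is small enough because $y_s\le(1-\varepsilon)\log T+1$.

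By (LC), $H$ is concave in $(X,R)$. Given any $z$, move from $z_0$ toward $z$ in these coordinates by the fraction $\theta=c/(1+r^2|z|^2)$. For small $c$, the resulting point lies in the disc of radius $(1-\eta)/r$. Hence $\theta H(z)-1\le C\log T$, that is,

$$H(z)\le C(1+r^2|z|^2)\log T\qquad\text{for all }z .$$

Cauchy's estimate on $|z|=1/\Omega$ gives the first bound in (7), because $B\le C\Omega^2$. Evaluating (4) on $|t|^2=B/y$ gives the second, because $r^2\log T\le2B$.

**Step 4: Comparing the weights with the profile.** Let

$$s_*=\lceil T^{\varepsilon/2}\rceil,\qquad Y=y_{s_*},\qquad D=\lceil\log^3T\rceil,$$

and let $g$ be the part of $f$ of degree at most $D$.

Since $\Omega Y=o(D)$, (7) gives $\sum_{j>D}|p_j|Y^j/j!\le1/T$. The $j$-th coefficient of $G_n$ is at most $y_n^j/j!$. Truncation at degree $D$ therefore changes $f$ on $[0,Y]$ by at most $1/T$, and changes each $v_n$ with $n\ge s_*$ by at most $1/T$.

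On polynomials of degree at most $D$, use the norm $\|g\|_*=\max_{[0,Y]}|g(y)|e^{-y/2}$. Markov's inequality on unit intervals shows that the derivative $\partial$ has operator norm at most $CD^2$. The truncated value of $v_n$ is

$$(G_n(\partial)g)(0)=\Big(\prod_{l=n}^{T-1}(1+\partial/l)\,e^{-\partial/l}\,g\Big)(y_n).$$

The operator on the right is within $CD^4/s_*$ of the identity. Thus, for $n\ge s_*$,

$$|v_n-g(y_n)|\le T^{-1}+T^{-\varepsilon/3}e^{y_n/2}\|g\|_* .$$

Let $\mathcal I=\int_0^Yg^2e^{-y}dy$. The function $ge^{-y/2}$ is $CD^2\|g\|_*$-Lipschitz, so $\|g\|_*^2\le CD^2\mathcal I$.

Next, compare $\mathcal I$ with its Riemann sum on the points $y_n$. These have spacings $1/n$ and satisfy $e^{-y_n}\le n/T$, so

$$\mathcal I\le\frac1T\sum_{n\ge s_*}g(y_n)^2+T^{-\varepsilon/3}\|g\|_*^2\le C+CT^{-\varepsilon/3}\|g\|_*^2 .$$

The last two bounds imply $\mathcal I\le C$ and $\|g\|_*\le CD$. Consequently,

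$$\int_0^Yf^2e^{-y}dy\le C,\qquad|v_s-f(y_s)|\le T^{-\varepsilon/4}e^{y_s/2}. \tag{9}$$

**Step 5: Localizing Lemma 3.** Lemma 3 involves the whole half-line, whereas (9) controls only $[0,Y]$. To bridge the gap, note that $yf(y)$ is the profile of $z\,(zp)'$, and $f(y/\lambda)$ is the profile of $p(z/\lambda)$. Both polynomials are real-rooted.

Fix $0<y_0\le(1-\varepsilon)\log T+1$ and a large constant $\Lambda$. Put $j=\lfloor\Lambda y_0/2\rfloor$. Applying Lemma 3 to $y^jf(y/(\Lambda+1))$ and rescaling gives

$$f(y_0)^2e^{-y_0}\le C(\Lambda+1)(y_0^{-1/2}+y_0^{-1/4})\int_0^\infty f^2e^{-y}\chi\,dy,\qquad\chi(y)=(y/y_0)^{2j}e^{-\Lambda(y-y_0)}.$$

The inequality $\log u\le u-1$ shows that $\chi\le e^2$ everywhere. For $y\ge Y$ we have $y/y_0\ge1+\varepsilon/3$, and hence

$$\log\chi(y)\le-\Lambda\big(y-y_0-y_0\log(y/y_0)\big)\le-c\Lambda y .$$

Since $Y\ge\frac12\log T$, the second bound in (7) makes the integral over $[Y,\infty)$ at most $1$ once $\Lambda=\Lambda(\varepsilon)$ is large. The integral over $[0,Y]$ is bounded by (9). Therefore

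$$f(y_0)^2\le Ce^{y_0}(y_0^{-1/2}+y_0^{-1/4}). \tag{10}$$

**Step 6: The ceiling.** By the first bound in (7), $f(\sigma^2)$ is within $1$ of a polynomial $h(\sigma)$ of degree at most $D_1=\lceil C\Omega\rceil$ on $[-1,1]$. By (10), $|h(\sigma)|\le C|\sigma|^{-1/2}$ there.

Let $M=|h(\sigma_0)|$ be the maximum of $|h|$ on $[-1,1]$. If $|\sigma_0|\ge1/2$, then $M\le C$. Otherwise, Bernstein's inequality gives $|h'|\le2D_1M$ on $[-3/4,3/4]$. So $|h|\ge M/2$ within distance $1/(4D_1)$ of $\sigma_0$, and in particular at some point with $|\sigma|\ge1/(4D_1)$. In both cases $M\le C\sqrt{D_1}$, and thus

$$f(y)^2\le C\Omega\qquad(0\le y\le1). \tag{11}$$

With $x=s/T$, we have $e^{y_s}\asymp1/x$ and $y_s\ge\log(1/x)\ge1-x$. Combining (9), (10) and (11) gives $v_s^2\le C\,\mathcal U_T(x)$. ∎

## Appendix E. Matching Stacks (Theorem 1)

Assume again that $T$ is large. For any fixed $c_0>0$, mean pooling gives the lower bound when $c_0\le s/T\le3/4$. It remains to treat the two ends.

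### E.1 The start of the context

Let

$$P(z)=\tfrac14z^3(1-z)^2(1-z/4),\qquad p=P^m .$$

On the line $t=\frac12+i\omega$,

$$\phi(\omega):=P(1/t)=\frac{(1-2i\omega)^2(1+4i\omega)}{(1+2i\omega)^6},\qquad|\phi(\omega)|^2=\frac{1+16\omega^2}{(1+4\omega^2)^4}.$$

Thus $|\phi|<1$ for $\omega\neq0$. The roots of $P$ are chosen to cancel the quadratic and cubic terms of the logarithm:

$$\log\phi(\omega)=-12i\omega-48\omega^4+O(\omega^5).$$

In particular, $\int|\phi|^md\omega\le Cm^{-1/4}$.

Laplace inversion gives

$$\psi(y):=f(y)e^{-y/2}=\frac1{2\pi}\int_{\mathbb R}\frac{\phi(\omega)^me^{i\omega y}}{\frac12+i\omega}\,d\omega .$$

Hence $|\psi|\le Cm^{-1/4}$, and Plancherel's identity gives $\int(\psi^2+\psi'^2)\le Cm^{-1/4}$. After rescaling $\omega$ by $m^{-1/4}$, dominated convergence shows that

$$m^{1/4}\psi(y)\to\frac1\pi\int e^{-48\omega^4}d\omega>0$$

as $m\to\infty$, uniformly when $y-12m$ is bounded.

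To pass to finite $T$, evaluate (3) and (4) on the boundary of $\{|t|\le2,\ \operatorname{Re}t\le\frac12\}$. On this contour, $G_s(t)=(T/s)^t(1+O(1/s))$ and $|1-t|\ge\frac12$. On its circular part, $|P(1/t)|\le\frac12$. Therefore, for all $s\ge1$,

$$\sqrt{s/T}\;v_s=\psi(\log(T/s))+O(m^{-1/4}/s).$$

Grouping the positions by unit intervals of $\log(T/s)$ gives $\sum_s\psi(\log(T/s))^2/s\le C\int(\psi^2+\psi'^2)$. We conclude that

$$\|\mathbf v\|^2\le CTm^{-1/4},\qquad|v_s|\le Cm^{-1/4}\sqrt{T/s}. \tag{12}$$

Now let $b\ge T^\varepsilon$ and $m=\lfloor\frac1{12}\log(T/b)\rfloor$. For each fixed $\theta\in(0,1)$, once $T/b$ and $T$ are large enough,

$$v_s\ge c\,m^{-1/4}\sqrt{T/s}\qquad(\theta b\le s\le b), \tag{13}$$

where $c$ is absolute. Taking $s=b$ proves $\Gamma_T(b)\ge c\,(T/b)\log^{-1/4}(T/b)$.

### E.2 The end of the context

At fixed $T$, the weights of $(1-Bz/k)^k$ converge to those of $p=e^{-Bz}$ as $k\to\infty$. We may therefore use this $p$. Put $\eta=1/40$ and assume

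$$0<B\le\eta^2\log^3T,\qquad B\notin(\tfrac18\log T,\ 4\log T).$$

We claim that

$$\|\mathbf v\|^2\le CT/\sqrt B,\qquad\qquad v_s\ge\tfrac12\quad\text{if }s\ge2\text{ and }By_s\le\tfrac14. \tag{14}$$

The second statement follows from $|v_s-1|\le e^{By_s}-1$. For the first, we split the positions into three ranges.

*Positions $\sqrt T<s\le T$.* We have $v_T=1$. For $s<T$, on the circle $|t|^2=B/y_s$ we have $|e^{y_st-B/t}|=1$ and $G_s(t)e^{-y_st}=1+O(B/s)$. By (3),

$$v_s=J_0(2\sqrt{By_s})+O(B/s),$$

where $J_0$ is the Bessel function. Since $J_0(\sigma)^2\le1/\sigma$ and $y_s\ge1-s/T$, these positions contribute at most $CT/\sqrt B$ to $\|\mathbf v\|^2$.

*Positions $2\le s\le\sqrt T$.* Let $s'=\lceil\eta\log T\rceil$. For $s\ge s'$, (5) gives $|v_s|\le e^{B/(sy_s)}\le T^{2\eta}$.

For $s<s'$, use the circle $|t|^2=B/y_{s'}$, whose radius is at most $2s'$. The additional factors of $G_s$ have product at most $(3s')^{s'}/s'!\le(3e)^{s'}$ in modulus. Thus $|v_s|\le CT^{1/8}$ throughout this range, which contributes $O(T^{3/4})$.

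*Position $1$.* Use the same circle. By the restriction on $B$, its radius is at most $1/2$ or at least $2$. In the second case, the pole at $t=1$ contributes $Te^{-B}\le1$. So again $|v_1|\le CT^{1/8}$.

This proves (14). Given $x\ge3/4$, choose an admissible $B$ between $B_0/32$ and

$$B_0=\min\Big\{\frac1{16(1-x)},\ \eta^2\log^3T\Big\}.$$

If $T-s\le2(1-x)T$, then $y_s\le4(1-x)$. So (14) gives

$$\frac{\sqrt T\,v_s}{\|\mathbf v\|}\ge c\sqrt{\mathcal U_T(x)}\qquad\text{whenever }T-s\le2(1-x)T. \tag{15}$$

Taking $x=s/T$ completes the proof of Theorem 1. ∎

## Appendix F. Windows, Rotations and Nonnegative Gates (Theorem 2, Propositions 1–2)

**Upper bound in Theorem 2.** We may assume that $T$ is large. Note that

$$\mathcal U_T(x)\asymp x^{-1}\log^{-1/4}(e/x)+(1-x+\log^{-3}T)^{-1/2}.$$

On $I$ we have $x\le2x_I$, so $\log(e/x)\ge c\log(e/x_I)$. The averages over $I$ of $x^{-1/2}$ and of $(1-x+\log^{-3}T)^{-1/4}$ are at most a constant times their values at the midpoint. Hence

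$$\sum_{s\in I}\sqrt{\mathcal U_T(s/T)}\le CL\sqrt{\mathcal U_T(x_I)} .$$

We have $\alpha-\kappa\le(\sum_{s\in I}|w_s|)^2$. Theorem 1, applied with $\varepsilon/2$, gives the required bound for the positions $s\ge T^{\varepsilon/2}$.

Any earlier positions contribute at most $2T^{\varepsilon/2}\kappa$, by Cauchy–Schwarz. If $I$ contains such positions, then $L\ge s_+/2$. In that case $L^2\mathcal U_T(x_I)/T\ge cT^\varepsilon/\log T$, which absorbs their contribution.

**Lower bound in Theorem 2.** If $x_I\ge3/4$, then (15) with $x=x_I$ holds on all of $I$ and gives the claim. If $c_0\le x_I\le3/4$, use mean pooling.

If $x_I<c_0$, use the stack of Appendix E.1 with $b=s_+$. Choose first a small constant $\theta$, and then $c_0$ small enough for (13) to hold. There are two cases.

- If $s_-\ge\theta b$, then (13) holds on all of $I$.
- If $s_-<\theta b$, then (12) and (13) give $\sum_Iv_s\ge(c/2-2C\sqrt\theta)\,m^{-1/4}\sqrt{Tb}$, while $\sum_Iv_s^2\le Cm^{-1/2}T\log b$.

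In both cases,

$$\sum_{s\ne s'\in I}v_sv_{s'}\ge c\,m^{-1/2}\,TL^2/b .$$

Dividing by $\|\mathbf v\|^2\le CTm^{-1/4}$ proves the claim, since $b\asymp x_IT$ and $m\asymp\log(e/x_I)$. ∎

**Proof of Proposition 1.** By Appendix A, for $0\le j<T$ the vector $(\mathbf A^\top)^j\mathbf 1$ has support exactly $\{1,\dots,T-j\}$. These vectors form a basis. Every $\mathbf w$ therefore equals $p(\mathbf A^\top)\mathbf 1/T$ for some real polynomial $p$ of degree less than $T$.

Two layers with parameters $(1,g,\pm g')$ compose to the scalar factor $1+2gz+(g^2+g'^2)z^2$. Up to a constant, every irreducible real quadratic has this form. Each real linear factor takes one layer. ∎

**Proof of Proposition 2.** With nonnegative gates, $f^2=\sum_nb_ny^n/n!$ with $b_n\ge0$, and $\int_0^\infty f^2e^{-y}dy=\sum_nb_n$. Stirling's formula gives $y^ne^{-y}/n!\le C(1+y)^{-1/2}$. So Lemma 3 holds with $(1+y)^{-1/2}$ in place of $y^{-1/2}+y^{-1/4}$.

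The transformations in Step 5 of Appendix D preserve nonnegative coefficients. Hence (10) holds with the same replacement, and (9) gives the upper bound.

For the lower bound, mean pooling suffices when $x\ge c_0$. When $x<c_0$, repeat Appendix E.1 with $P=z/2$ and $m=\lfloor\frac12\log(T/s)\rfloor$. Now $\phi=(1+2i\omega)^{-1}$ and $\log\phi=-2i\omega-2\omega^2+O(\omega^3)$. Thus (12) and (13) hold with $m^{-1/2}$ in place of $m^{-1/4}$, which gives $\Gamma_T^+(s)\ge c\,x^{-1}m^{-1/2}$. ∎
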